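# The Optimal Noise-Sensitivity Exponent of Equivariant Multi-Head Discretization of Gaussian Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete-valued neural communication (DVNC) cuts a vector into $G$ heads of dimension $d$ and rounds each head to a shared codebook, partly to make the message robust to noise. We ask how robust such a message can be. Take standard Gaussian vectors, a fixed $d\ge2$, and a fixed root-mean-square distortion in $(0,1)$. Gaussian noise of size $\sigma$ then changes the DVNC message with probability $\Omega(\min\{1,\sigma G\})$. We prove that among all discretizers that commute with permutations of the heads, as DVNC does, the least possible probability is $\Theta(\min\{1,\sigma G^{1/2+1/(2d)}\})$. The upper bound comes from rounding the heads jointly, and the lower bound holds for codebooks of every size. When $d\ge\log_2G$, the symmetry costs only a constant factor. For fixed $d\ge2$, the same arguments show that the least surface area of an integer-lattice tile invariant under permutations of $G$ blocks of $d$ coordinates is $\Theta(G^{1/2+1/(2d)})$. Braverman and Minzer had settled the case $d=1$, where the answer is $\Theta(G/\sqrt{\log G})$.

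## 1 Introduction

A discrete symbol is unaffected by noise that keeps a signal inside its category. This is one of the motivations of Liu et al. (2021) for DVNC, in which the components of a neural network exchange tuples of codewords. Their analysis expresses the benefit through a concentration bound that does not involve the Lipschitz constant of the receiver. It leaves open how often noise carries a signal into a different category.

This question matters most when there are many heads. Each head adds expressiveness, but it also adds a chance of crossing a boundary. One may therefore look for a better rounding rule that still treats the heads as interchangeable. For Gaussian vectors with fixed head dimension $d\ge2$ and fixed distortion below one, we determine how much can be gained:

- Rounding the heads jointly raises the tolerable noise level from order at most $G^{-1}$ to order $G^{-1/2-1/(2d)}$. The codebook can stay the same, and the added distortion vanishes as $G\to\infty$.
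- No rule that commutes with permutations of the heads does better, whatever its codebook and computational cost.

Section 2 gives the construction and the main theorems. Section 3 discusses earlier work, and Section 4 discusses limitations. Appendix A states the result on tilings, and Appendix B contains the proofs.

## 2 Joint Discretization and Theoretical Analysis

**Setting.** Write $h=(s_1,\dots,s_G)$ with heads $s_i\in\mathbb R^d$, and let $m=Gd$. A *discretizer* is a measurable map $q:\mathbb R^m\to\mathbb R^m$ with finite range. It is *equivariant* if $q(\pi h)=\pi q(h)$ for every permutation $\pi$ of the heads. It is *headwise* if it applies one map to each head separately. DVNC is headwise, and hence equivariant.

Let $h$ and $z$ be independent standard Gaussian vectors. Gaussian vectors are also the test case in Figure 3 of Liu et al. (2021). We say that $q$ has *distortion at most* $\Delta$ if
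$$\mathbb E\|q(h)-h\|^2\le m\Delta^2 .$$
The left side is proportional to the expected commitment loss of DVNC. The constant map $0$ has distortion $1$, so lower bounds require $\Delta<1$. The *noise sensitivity* of $q$ is
$$\mathrm{NS}_\sigma(q)=\Pr\big(q(h+\sigma z)\ne q(h)\big).$$
This is the relevant quantity when the receiver $\phi$ is an arbitrary bounded function, as it is in the analysis of DVNC. Indeed,
$$\alpha\,\mathrm{NS}_\sigma(q)\le\sup_{|\phi|\le\alpha}\mathbb E\,|\phi(q(h+\sigma z))-\phi(q(h))|\le2\alpha\,\mathrm{NS}_\sigma(q),$$
where the first inequality follows by giving $\phi$ independent random values $\pm\alpha$.

**Joint discretization.** Fix a finite codebook $e\subset\mathbb R^d$ with at least two words. Let $\mathrm{nn}(s)$ be the codeword nearest to $s$, with ties broken by index, and let $\Gamma$ be the set of points at which a tie occurs. Given $r>0$, put $R=r\sqrt d$ and $a=R/d$. We will cover the heads near $\Gamma$ by balls whose boundaries avoid every head, and round each covered head according to the center of a ball.

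First, each head proposes either a center $y\in\mathbb R^d$ or no center, written $*$. Define
$$\vartheta_i=\frac\pi2\Big(1-\frac{\operatorname{dist}(s_i,\Gamma)}a\Big)_+,\qquad \mu_i(y,h)=\mathbf 1\{\|y-s_i\|<R\}\,\min_{j\le G}\big|\|y-s_j\|-R\big|,$$
$$f_i(*,h)=\cos\vartheta_i,\qquad f_i(y,h)=\sin\vartheta_i\,\frac{\mu_i(y,h)}{\|\mu_i(\cdot,h)\|_{L^2}} .$$
Give $\mathbb R^d\cup\{*\}$ Lebesgue measure plus a unit atom at $*$, and let $\nu$ be the product measure on $\Omega=(\mathbb R^d\cup\{*\})^G$. Each $f_i^2$ is a probability density. Set
$$f(\mathbf y,h)=\prod_if_i(y_i,h),\qquad p_h(\mathbf y)=\frac1{G!}\sum_\pi f(\pi\mathbf y,h)^2 .$$

Second, we sample from $p_h$ with a seed that is drawn once and used for all inputs. The seed is a Poisson process of points $(\mathbf y,u,t)\in\Omega\times(0,\infty)^2$ with intensity $d\nu\,du\,dt$. Let $\mathbf Y(h)$ be the first component of the point with least $t$ among those with $u<p_h(\mathbf y)$. If there is no such point, let $\mathbf Y(h)=(*,\dots,*)$.

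Third, we define $F(\mathbf y,h)$ head by head. If some center in $\mathbf y$ is at distance less than $R$ from $s_i$, take the lexicographically first such center $y$ and output $\mathrm{nn}(y)$. Otherwise output $\mathrm{nn}(s_i)$. The discretizer is $q(h)=F(\mathbf Y(h),h)$.

**Theoretical analysis.** Fix $\Delta_0\in(0,1)$. Below, $c>0$ depends only on $\Delta_0$, and $C$ is an absolute constant. The first theorem is an isoperimetric baseline. The next two are the main results.

**Theorem 1** *(baseline).* Let $0<\Delta\le\Delta_0$ and $\sigma>0$. Every discretizer of distortion at most $\Delta$ satisfies $\mathrm{NS}_\sigma(q)\ge c\min\{1,\sigma\sqrt m/\Delta\}$. If it is headwise, then $\mathrm{NS}_\sigma(q)\ge c\min\{1,\sigma\sqrt{Gm}/\Delta\}$.

**Theorem 2** *(with joint discretization).* Suppose that nearest-neighbor rounding to $e$ has distortion at most $\Delta\le1$, and that distinct codewords are at least $\rho\sqrt d$ apart, where $0<\rho\le1$. Let $0<r\le G^{-1/d}/5$. For every seed, joint discretization is equivariant, takes values in $e^G$, and has distortion at most $\Delta+2r$. For every $\sigma>0$,
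$$\mathbb E_{\rm seed}\,\mathrm{NS}_\sigma(q)\le300\,\sigma\sqrt{\frac m{\rho r}} .$$

**Theorem 3** *(with any equivariant discretization).* Let $d\ge2$, $0<\Delta\le\Delta_0$ and $\sigma>0$. Every equivariant discretizer of distortion at most $\Delta$ satisfies
$$\mathrm{NS}_\sigma(q)\ge c\min\Big\{1,\ \sigma\sqrt{G^{1+1/d}/\Delta}\Big\}.$$

**Corollary 4.** Let $d\ge2$, $0<\Delta\le\Delta_0$ and $\sigma>0$. Let $\mathrm{NS}^*_\sigma$ be the infimum of $\mathrm{NS}_\sigma$ over equivariant discretizers of distortion at most $\Delta$. Put
$$S=\frac{\sqrt m}\Delta\sqrt{1+\Delta G^{1/d}},\qquad \kappa^2=\min\{d,\ 1+\Delta G^{1/d}\}.$$
Then $c\min\{1,\sigma S/\kappa\}\le\mathrm{NS}^*_\sigma\le C\min\{1,\sigma S\}$.

The factor $\kappa$ is bounded when $d$ is fixed and when $d\ge\log_2G$. In all cases $\kappa^2\le\max\{2,\log_2G\}$.

| Communication type | Optimal slope |
|---|---|
| Headwise (includes DVNC) | $\sqrt{Gm}/\Delta$ |
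| Equivariant, $d$ fixed | $\sqrt{G/\Delta^2+G^{1+1/d}/\Delta}$ |
| Equivariant, $d\ge\log_2G$ | $\sqrt m/\Delta$ |
| No symmetry required | $\sqrt m/\Delta$ |

*Table 1: For $d\ge2$ and $\Delta\le\Delta_0$, the least sensitivity has order $\min\{1,\sigma\cdot\text{slope}\}$. The upper bounds in the first and last rows follow from Corollary 4 with one head. Apply it to each $s_i$ with a union bound, and to all of $h$, respectively.*

The exponent has a simple interpretation. The heads form a cloud in $\mathbb R^d$ with spacing about $b=G^{-1/d}$. An accurate discretizer must give different codewords to about $Gb/\Delta$ disjoint pairs of neighbors. Exchanging the members of such a pair moves $h$ by about $b$, and by equivariance it changes the message. Each pair contributes about $b^{-2}$ to the *square* of the slope, for a total of $G/(b\Delta)$.

**Communication between nodes or positions.** The heads need not come from one component. They may also be the messages at the $G$ nodes of a graph network or the $G$ positions of a transformer, modeled as independent Gaussians. Equivariance then says that the discretization layer ignores how the components are numbered.

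## 3 Related Works

**Discrete bottlenecks.** DVNC builds on the quantizer of van den Oord et al. (2017). Liu et al. (2022) extend its concentration bound to adaptive bottlenecks, and Futami and Fujisawa (2025) bound the generalization error of quantized autoencoders. These bounds compare a sample with its population. Ours concern perturbations of the communicated vector.

**Noise-resistant rounding.** Building on Raz (2008), Kindler et al. (2008) constructed tiles for $\mathbb Z^m$ with surface area $O(\sqrt m)$, with no symmetry requirement. Alon and Klartag (2009) related this to Dirichlet eigenvalues. Theorem 2 uses the square-root gain of Raz and Kindler et al., obtained through correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007).

The closest work is that of Braverman and Minzer (2021). They show that the least surface area of a tile symmetric in its $G$ scalar coordinates is $\Theta(G/\sqrt{\log G})$. Two of our starting points are theirs: exchanging coordinates obstructs stability, and a cut should be sampled far from all coordinates. Their cut is a point on a circle. For $d\ge2$ it is a hypersurface that can wind through the cloud of heads, which calls for a different construction and a different lower bound. To our knowledge, the order for $d\ge2$ was not known. Naor and Regev (2023) and Novaga and Song (2026) study another restriction on tiles, namely convexity.

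**Tools.** Subadditivity of rotation sensitivity is from Kindler and O'Donnell (2012). Our local energy estimate follows the exclusion argument of Dyson and Lenard (1967). Lemma 3 is a version of the standard disjoint-crossings argument in percolation (Kesten, 1982).

## 4 Discussion

For Gaussian heads of dimension at least two, the linear growth of sensitivity with $G$ is caused by rounding the heads separately. With wide heads, an equivariant rule recovers the whole factor $\sqrt G$. With heads of fixed dimension and fixed distortion, a factor $G^{1/(2d)}$ is the unavoidable cost of the symmetry.

**Limitations.** Theorems 1–3 assume independent Gaussian heads. Theorem 3 needs equivariance, which is stronger than merely sharing a codebook. For growing $d$ below $\log_2G$, the factor $\kappa$ remains unresolved. We do not claim that joint discretization can be computed efficiently. We bound the probability that the message changes, rather than the number of heads that change, and we report no experiments.

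## References

- N. Alon and B. Klartag (2009). Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*
- M. Braverman and D. Minzer (2021). Optimal tiling of the Euclidean space using permutation-symmetric bodies. *CCC*; arXiv:2011.04071.
- F. Dyson and A. Lenard (1967). Stability of matter I. *J. Math. Phys.*
- F. Futami and M. Fujisawa (2025). Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. arXiv:2505.19470.
- T. Holenstein (2007). Parallel repetition: simplifications and the no-signaling case. *STOC*.
- H. Kesten (1982). *Percolation Theory for Mathematicians*. Birkhäuser.
- G. Kindler and R. O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.
- G. Kindler, R. O'Donnell, A. Rao and A. Wigderson (2008). Spherical cubes and rounding in high dimensions. *FOCS*.
- J. Kleinberg and É. Tardos (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM*.
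- M. Ledoux (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*
- D. Liu, A. Lamb, K. Kawaguchi, A. Goyal, C. Sun, M. Mozer and Y. Bengio (2021). Discrete-valued neural communication. arXiv:2107.02367.
- D. Liu et al. (2022). Adaptive discrete communication bottlenecks with dynamic vector quantization. arXiv:2202.01334.
- M. Miranda Jr., D. Pallara, F. Paronetto and M. Preunkert (2007). Short-time heat flow and functions of bounded variation in $\mathbb R^N$. *Ann. Fac. Sci. Toulouse*.
- A. Naor and O. Regev (2023). An integer parallelotope with small surface area. arXiv:2301.02862.
- M. Novaga and L. Song (2026). Asymptotic isoperimetry for parallelohedra. arXiv:2611.34898.
- A. van den Oord, O. Vinyals and K. Kavukcuoglu (2017). Neural discrete representation learning. *NeurIPS*.
- R. Raz (2008). A counterexample to strong parallel repetition. *FOCS*.

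## A Additional theorem for symmetric tilings

A *block-symmetric tile* is a Borel set $D\subset(\mathbb R^d)^G$ that is invariant under permutations of the $G$ factors and whose $\mathbb Z^m$-translates partition $\mathbb R^m$. Write $\operatorname{Per}(D)$ for its perimeter in the sense of De Giorgi. For piecewise smooth bodies, this is the surface area.

**Theorem 5.** For each fixed $d\ge2$, the infimum of $\operatorname{Per}(D)$ over block-symmetric tiles is $\Theta(G^{1/2+1/(2d)})$.

## B Proofs

We write $\gamma$ for standard Gaussian measure in any dimension. We use the fact that a ball of radius $\varrho$ in $\mathbb R^k$ has volume at most $(2\pi\mathrm e/k)^{k/2}\varrho^k$.

### B.1 Proof of Theorem 1

For each value $Q$ of $q$, let $A_Q=q^{-1}(Q)$. With $P_t$ the Ornstein–Uhlenbeck semigroup and $t>0$, define
$$u_Q=P_t\mathbf 1_{A_Q},\qquad \psi_Q=(2u_Q-1)_+,$$
$$\eta(t)=1-\mathbb E\,u_{q(h)}(h),\qquad \mathcal E(t)=\sum_Q\int\|\nabla\psi_Q\|^2d\gamma .$$
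The functions $\psi_Q$ are Lipschitz and take values in $[0,1]$. At most one of them is nonzero at any point, since $\sum_Qu_Q=1$. The inequality $(2u-1)_+^2\ge4u-3$ gives
$$\mathbb E\,\psi_{q(h)}(h)^2\ge1-4\eta(t),\qquad\text{and hence}\qquad \mathbb E\sum_{Q\ne q(h)}\psi_Q(h)^2\le4\eta(t).\tag{1}$$

**Lemma 1.** Let $\eta_0,\Lambda>0$. Suppose that $\mathcal E(t)\ge\Lambda$ whenever $\eta(t)\le\eta_0$. Then $\mathrm{NS}_\sigma(q)\ge\frac{\eta_0}8\min\{1,\sigma\sqrt\Lambda\}$ for all $\sigma>0$.

*Proof.* Let $W_j$ be the total degree-$j$ Hermite weight of the indicators $\mathbf 1_{A_Q}$, so that $\sum_jW_j=1$. Then
$$\mathcal E(t)\le4\sum_jW_j\,j\,\mathrm e^{-2jt}\le\frac2{\mathrm et}<\frac1t .$$
The hypothesis therefore forces $\eta(1/\Lambda)>\eta_0$.

Put $h_\theta=h\cos\theta+z\sin\theta$ and
$$\mathrm{RS}(\theta)=\Pr(q(h_\theta)\ne q(h))=1-\sum_jW_j\cos^j\theta .$$
This function is nondecreasing on $[0,\pi/2]$. A union bound along $h_0,h_\theta,\dots,h_{n\theta}$ gives $\mathrm{RS}(n\theta)\le n\,\mathrm{RS}(\theta)$.

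Define $\theta_0\in(0,\pi/2)$ by $\cos\theta_0=\mathrm e^{-1/\Lambda}$. Then $\mathrm{RS}(\theta_0)>\eta_0$ and $\theta_0\le\sqrt{2/\Lambda}$. Taking $n=\lceil\theta_0/\theta\rceil$, we get
$$\mathrm{RS}(\theta)\ge\mathrm{RS}(\theta_0/n)\ge\frac{\eta_0}2\min\{1,\theta/\theta_0\}\qquad(0<\theta\le\pi/2).$$
Now let $\theta=\arctan\sigma\ge\frac\pi4\min\{1,\sigma\}$. Then $\theta/\theta_0\ge\frac12\min\{1,\sigma\sqrt\Lambda\}$.

Finally, $h+\sigma z=h_\theta/\cos\theta$. Let $\mathrm e^{-t}=\cos\theta$. Since $P_t$ is positive semidefinite, Cauchy–Schwarz gives
$$1-\mathrm{NS}_\sigma(q)=\sum_Q\langle\mathbf 1_{A_Q},P_t\mathbf 1_{(\cos\theta)A_Q}\rangle_\gamma\le\sqrt{1-\mathrm{RS}(\theta)} .$$
Thus $\mathrm{NS}_\sigma(q)\ge\mathrm{RS}(\theta)/2$. ∎

*Proof of Theorem 1.* For $A>1$, let $v_Q(h)$ be the projection of $h-Q$ onto the centered ball of radius $A\Delta\sqrt m$. This vector field is bounded and Lipschitz. Its divergence is nonnegative, and equals $m$ where $\|h-Q\|<A\Delta\sqrt m$. Gaussian integration by parts gives
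$$\sum_Q\int\psi_Q^2\operatorname{div}v_Q\,d\gamma=\sum_Q\int\langle\psi_Qv_Q,\ \psi_Qh-2\nabla\psi_Q\rangle\,d\gamma .$$
Write $\eta=\eta(t)$. By (1) and Markov's inequality, the left side is at least $m(1-4\eta-A^{-2})$. We also have
$$\sum_Q\int\psi_Q^2\|v_Q\|^2d\gamma\le m\Delta^2(1+4\eta A^2),\qquad \sum_Q\int\psi_Q^2\|h\|^2d\gamma\le m .$$
Cauchy–Schwarz now yields
$$\sqrt m+2\sqrt{\mathcal E(t)}\ge\frac{\sqrt m}\Delta\cdot\frac{1-4\eta-A^{-2}}{\sqrt{1+4\eta A^2}} .$$
Choose $A$ and then $\eta_0$, depending only on $\Delta_0$, so that the last fraction is at least $(1+\Delta_0)/2$ for $\eta\le\eta_0$. For such $\eta$ we obtain $\mathcal E(t)\ge(1-\Delta_0)^2m/(16\Delta^2)$. Lemma 1 gives the first claim.

If $q$ is headwise, apply the first claim to one head. The outputs of the heads change independently, each with the same probability $p\ge c\min\{1,\sigma\sqrt d/\Delta\}$. The second claim follows from $1-(1-p)^G\ge\frac12\min\{1,Gp\}$. ∎

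### B.2 Proofs of Theorem 2 and Corollary 4

**Equivariance and distortion.** Since $f(\pi\mathbf y,\pi h)=f(\mathbf y,h)$, we have $p_{\pi h}=p_h$ and $\mathbf Y(\pi h)=\mathbf Y(h)$. The map $F(\mathbf y,\cdot)$ is headwise, so $q$ is equivariant. If $\|y-s_i\|<R$, then $\|\mathrm{nn}(y)-s_i\|\le\operatorname{dist}(s_i,e)+2R$. Minkowski's inequality gives distortion at most $\Delta+2r$.

**Comparing two inputs.** Suppose $f(\mathbf y,h)>0$. Then no head lies at distance exactly $R$ from a center in $\mathbf y$. Moreover, an uncovered head $s_i$ must have $y_i=*$, so $\cos\vartheta_i>0$ and $s_i\notin\Gamma$. Hence $F(\mathbf y,\cdot)$ is constant near $h$. Since $F$ ignores the order of $\mathbf y$, the same holds whenever $p_h(\mathbf y)>0$.

Fix $h$ and $h'$, and put $h(t)=h+t(h'-h)$. The regions under the graphs of $p_h$ and $p_{h'}$ have a union of measure between $1$ and $2$. The earliest Poisson point in this union is uniformly distributed in it. If that point lies under both graphs and $F(\mathbf y,h)=F(\mathbf y,h')$, then $q(h)=q(h')$.

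Consider the remaining part of the union above a given $\mathbf y$. If the two values of $F$ agree, its length is $|p_h(\mathbf y)-p_{h'}(\mathbf y)|$. Otherwise its length is $\max\{p_h(\mathbf y),p_{h'}(\mathbf y)\}$, and local constancy forces $p_{h(t)}(\mathbf y)=0$ for some $t\in[0,1]$. In both cases, the length is at most the total variation of $t\mapsto p_{h(t)}(\mathbf y)$. We show next that $f(\mathbf y,\cdot)$ is Lipschitz, and so
$$\Pr_{\rm seed}\big(q(h)\ne q(h')\big)\le\int_0^1\!\!\int_\Omega\big|\partial_t\,f(\mathbf y,h(t))^2\big|\,d\nu\,dt.\tag{2}$$

**A gradient bound.** Let $\omega$ be the volume of a ball of radius $R$. Let $n_i\ge1$ count the heads within distance $3R$ of $s_i$, and put $\tau=a/(8n_i)$. Each shell $\{y:|\|y-s_j\|-R|<\tau\}$ has volume
$$\omega\big[(1+\tau/R)^d-(1-\tau/R)^d\big]\le\frac{\omega\,\mathrm e^{1/8}}{4n_i}\le\frac\omega{2n_i}.$$
At most $n_i$ shells meet the ball of radius $R$ about $s_i$. Thus $\mu_i\ge\tau$ on at least half of this ball, and
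$$\|\mu_i(\cdot,h)\|_{L^2}^2\ge\frac{\omega a^2}{128\,n_i^2}.$$

The function $\mu_i$ is the minimum of $(R-\|y-s_i\|)_+$ and the functions $|\|y-s_j\|-R|$, so it is $1$-Lipschitz in $h$. It follows that $f_i$ is bounded and Lipschitz in $h$, uniformly in $y$. Its support in $y$ is locally bounded. By the theorems of Rademacher and Fubini, we may therefore differentiate under the integrals below for almost every $h$.

Let $g_i=\mu_i/\|\mu_i\|_{L^2}$. A partial derivative of $g_i$ is an orthogonal projection in $L^2$ of the corresponding derivative of $\mu_i$, divided by $\|\mu_i\|_{L^2}$. Therefore $\int\|\nabla_hg_i\|^2dy\le128n_i^2/a^2$. Since $\int g_i\nabla_hg_i\,dy=0$,
$$\int\|\nabla_hf_i\|^2=\|\nabla\vartheta_i\|^2+\sin^2\vartheta_i\int\|\nabla_hg_i\|^2dy .$$
Likewise $\int f_i\nabla_hf_i=0$, so the cross terms vanish when we differentiate the product $f$. Using $\|\nabla\vartheta_i\|\le\pi/(2a)$, we get
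$$J(h):=\int\|\nabla_hf\|^2d\nu\le\frac{131}{a^2}\sum_in_i^2\,\mathbf 1\{\operatorname{dist}(s_i,\Gamma)<a\}.\tag{3}$$

**Averaging the gradient bound.** Let the heads be independent $N(0,vI_d)$ vectors with $1\le v\le2$. A ball of radius $3R$ has probability at most $(3\sqrt{\mathrm e}\,r)^d\le1/G$. Given $s_i$, the variable $n_i-1$ is thus binomial with mean at most $1$, and $\mathbb E[n_i^2\mid s_i]\le5$.

We claim that
$$\Pr(\operatorname{dist}(s_i,\Gamma)<a)\le5d\zeta=10r/\rho,\qquad\text{where }\zeta=\frac{2a}{\rho\sqrt d}.\tag{4}$$
We may assume $\zeta<1$. Each Voronoi cell is convex and contains the ball of radius $\rho\sqrt d/2$ about its codeword. Shrinking the cell toward its codeword by the factor $1-\zeta$ therefore gives a set at distance at least $a$ from $\Gamma$. With $\xi=s_i-\mathrm{nn}(s_i)$, a change of variables shows that the shrunken cells have total probability
$$(1-\zeta)^d\ \mathbb E\exp\Big(\frac{\zeta\langle s_i,\xi\rangle-\zeta^2\|\xi\|^2/2}v\Big).$$
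The distance to $e$ is $1$-Lipschitz, so $\mathbb E\|\xi\|^2\le(\Delta+\sqrt{v-1})^2d\le4d$. By Jensen's inequality and Cauchy–Schwarz, the displayed probability is at least $(1-\zeta)^d\mathrm e^{-4d\zeta}\ge1-5d\zeta$. This proves (4).

Since $a^2=r^2/d$, equations (3) and (4) give $\mathbb EJ\le6550\,m/(\rho r)$.

**Conclusion.** The theorem is trivial if $\sigma^2m>1$, so assume $\sigma^2m\le1$. Apply (2) with $h(t)=h+t\sigma z$, whose coordinates have variance $v=1+t^2\sigma^2\le2$. Given $h(t)$, the vector $z$ is Gaussian with mean $t\sigma h(t)/v$ and covariance $I/v$. Hence
$$\mathbb E[zz^\top\mid h(t)]\preceq(1+\sigma^2\|h(t)\|^2)I .$$
Using $\int f^2d\nu=1$ and Cauchy–Schwarz, we obtain for each $t$
$$\mathbb E\int|\partial_tf^2|\,d\nu\le2\sigma\,\mathbb E\sqrt{(1+\sigma^2\|h(t)\|^2)\,J(h(t))}\le2\sigma\sqrt{3\cdot6550\,\frac m{\rho r}} .$$
This proves Theorem 2. ∎

*Proof of Corollary 4.* The lower bound follows from Theorems 1 and 3. For the upper bound, put $\rho=\Delta/4$. Choose a ball $B$ so large that $\mathbb E\operatorname{dist}(s_1,B)^2\le\rho^2d$, and let $e$ be a maximal $\rho\sqrt d$-separated subset of $B$. This codebook is finite and has distortion at most $2\rho$.

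Apply Theorem 2 with $r=\min\{\Delta/4,G^{-1/d}/5\}$. The distortion is at most $\Delta$ for every seed, and $m/(\rho r)\le20S^2$. Some seed does at least as well as the average. ∎

### B.3 Proof of Theorem 3

**Lemma 2.** Let $B$ be a product of intervals of length at most $2b$, equipped with Gaussian or Lebesgue measure. If a Lipschitz function $\psi$ vanishes on at least half of the measure of $B$, then $\int_B\psi^2\le8b^2\int_B\|\nabla\psi\|^2$.

*Proof.* Let $p$ be a unimodal probability density on an interval of length at most $2b$, with distribution function $H$. Unimodality gives $\min\{H,1-H\}\le2bp$. Hence
$$\operatorname{Var}g=\iint_{x<y}(g(y)-g(x))^2p(x)p(y)\le2b\int g'^2H(1-H)\le4b^2\int g'^2p .$$
Tensorization of variance extends this inequality to the normalized measure on $B$. By Cauchy–Schwarz, $(\mathbb E\psi)^2\le\frac12\mathbb E\psi^2$, so $\mathbb E\psi^2\le2\operatorname{Var}\psi$. ∎

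**Lemma 3.** Let $0<\varepsilon<1/2$ and $\delta=(\varepsilon/32)^{1/\varepsilon}$. In a random $n\times n$ array, suppose that any $j$ given cells are all empty with probability at most $\delta^j$. Then, with probability at least $1-\varepsilon$, the array is *sound* in the following sense. After the deletion of any set of at most $\varepsilon n$ cells, the surviving nonempty cells contain a side-connected set of size at least $(1-2\varepsilon)n^2$.

*Proof.* A *weak path* is a sequence of distinct cells in which consecutive cells share a side or a corner. At most $2n8^{n-1}$ weak paths of $n$ cells start in the top row or the left column. The probability that one of them has more than $\varepsilon n$ empty cells is at most
$$2n8^{n-1}2^n\delta^{\varepsilon n}\le(32\delta^\varepsilon)^n\le\varepsilon .$$
Suppose that none does. After the deletion, every weak path between opposite sides has at least $(1-2\varepsilon)n$ surviving nonempty cells.

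By planar duality, a set of cells that meets every side-connected left–right path contains a weak top–bottom path. So at least $(1-2\varepsilon)n$ surviving nonempty cells must be removed to block all left–right paths through such cells. Menger's theorem gives that many disjoint left–right paths, each with at least $n$ cells. By symmetry there is also a top–bottom path, and it meets all of them. ∎

*Proof of Theorem 3.* One of the $d$ coordinates has expected squared error at most $G\Delta^2$, summed over the heads. Relabel so that it is the first. We will show that many nearby heads receive different codewords, and then convert this into a lower bound on $\mathcal E(t)$.

**Step 1: scales.** Choose $T\ge1$ such that the window $W=[-T,T]^2$ satisfies $V_0:=\int_Wx_1^2\,d\gamma>\Delta_0^2$. Let $p_0$ be the minimum Gaussian density on $W$, and put
$$K=\sqrt{6/p_0},\qquad \beta=\min\Big\{\frac{p_0}6,\ \frac{V_0-\Delta_0^2}{4T^2}\Big\}.$$
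We claim that $W$ can be tiled by squares $U$ of a common side $w\in[\Delta,2K\Delta]$ so that
$$V:=\sum_U\gamma(U)\operatorname{Var}(x_1\mid x\in U)\ge\Delta^2+\beta w^2.\tag{5}$$
If $K\Delta\le2T$, choose $w\in[K\Delta,2K\Delta]$ with $2T/w$ an integer. Then $V\ge4T^2p_0w^2/12\ge p_0w^2/3$, which implies (5). Otherwise choose $w=2T$, for which $V=V_0$. In both cases, also $V\le w^2$.

Set $\varepsilon=\beta^2/(20T^4)$, take $\delta$ from Lemma 3, and put
$$\lambda=\max\Big\{\frac{\ln(1/\delta)}{p_0},\ \frac{4T^2}\varepsilon\Big\},\qquad C_1=\sqrt{2\lambda/\varepsilon}\ \ge\ 9/\sqrt\varepsilon .$$
These constants depend only on $\Delta_0$.

If $\Delta G^{1/d}\le2C_1$, then $G^{1+1/d}/\Delta\le2C_1m/\Delta^2$, and Theorem 1 suffices. Otherwise define
$$n=\lfloor wG^{1/d}/C_1\rfloor,\qquad b=w/n,\qquad N=\lceil\lambda/b^2\rceil .$$
Then $C_1G^{-1/d}\le b\le2C_1G^{-1/d}<1$ and $N\le2\lambda/b^2=\varepsilon(C_1/b)^2$.

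**Step 2: planar arrays.** Write $s_i=(x_i,x_i')\in\mathbb R^2\times\mathbb R^{d-2}$. Cut $\mathbb R^{d-2}$ into cubes of side $b$; for $d=2$ there is one cube. Within each cube, split the heads in index order into *groups* of $N$, leaving fewer than $N$ ungrouped.

On average, at most $\varepsilon G$ heads have $x_i'$ outside the centered ball of radius $\sqrt{(d-2)/\varepsilon}$. The cubes meeting this ball lie in the ball of twice the radius. Their number is therefore at most $(9/(b\sqrt\varepsilon))^{d-2}\le(C_1/b)^{d-2}$, and they contain at most $\varepsilon(C_1/b)^d\le\varepsilon G$ ungrouped heads. Thus the expected number of grouped heads is at least $(1-2\varepsilon)G$.

Given all the $x_i'$, the groups are fixed and the $x_i$ are independent planar Gaussians. Cut each square $U$ into $n\times n$ cells of side $b$. Each pair of a group and a square gives an *array*, occupied by the points $x_i\in U$ of that group. The total number of cells in all arrays is at most
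$$M:=\frac{4T^2G}{Nb^2},\qquad\text{and}\qquad\frac{2T^2G}\lambda\le M\le\varepsilon G .$$
Any $j$ cells of an array are all empty with conditional probability at most $\exp(-jNp_0b^2)\le\delta^j$. By Lemma 3, each array is sound with conditional probability at least $1-\varepsilon$.

**Step 3: few conflicts give large sets with one codeword.** Extend the grid of cells to $\mathbb R^2$ and merge the cells into $2\times2$ squares. Take their products with the cubes of Step 2. This partitions $\mathbb R^d$ into *boxes*. Shifting by $(b,b,0,\dots,0)$ gives a second partition. Two heads in the same or side-adjacent cells of an array share a box in at least one of the partitions.

Fix a partition and a message $Q=(Q_1,\dots,Q_G)$. Call $\{i,j\}$ a *conflict* if $s_i$ and $s_j$ share a box and $Q_i\ne Q_j$. Let $k_1(h,Q)$ and $k_2(h,Q)$ be the maximum numbers of disjoint conflicts in the two partitions, and put
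$$k=k_1(h,q(h))+k_2(h,q(h)).$$
Choose a maximum family in each partition for $Q=q(h)$. Call the heads involved *matched*; there are at most $2k$ of them. By maximality, unmatched heads that share a box receive the same codeword.

In each array, delete the cells occupied by matched heads. If the array is sound and loses at most $\varepsilon n$ cells, choose a connected set as in Lemma 3 and call it the *core*. Otherwise let the core be empty. All heads in a core receive the same codeword.

Let $X$ be the total number of cells outside the cores. Then $X\le M$ and
$$X\le2\varepsilon M+n^2\,\#\{\text{unsound arrays}\}+n^2\,\frac{2k}{\varepsilon n}.$$
With $k_0=\varepsilon^2M/(2n)$, it follows that
$$\mathbb EX\le\big(4\varepsilon+\Pr(k>k_0)\big)M.\tag{6}$$

**Step 4: small distortion forces conflicts.** Call a head in an array *stray* if it lies outside the core. Let $Z$ be the total number of stray heads. In one array, the total squared error in the first coordinate is at least
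$$\min_{\alpha\in\mathbb R}\sum_i(x_{i,1}-\alpha)^2-w^2\,\#\{\text{stray heads in the array}\},$$
where the sum runs over the heads in the array. To see this, take for $\alpha$ the first coordinate of the core's codeword, clipped to the horizontal range of $U$. If the core is empty, take any point of that range.

Given that the array contains $\ell$ heads, the minimum has expectation
$$(\ell-1)_+\operatorname{Var}(x_1\mid x\in U)\ge\ell\operatorname{Var}(x_1\mid x\in U)-w^2 .$$
There are at most $M\le\varepsilon G$ arrays. Summing over them gives
$$G\Delta^2\ge(1-2\varepsilon)GV-\varepsilon Gw^2-w^2\,\mathbb EZ .$$
By (5) and $V\le w^2$, we get $\mathbb EZ\ge(\beta-3\varepsilon)G\ge\beta G/2$.

The number of heads in a cell is conditionally binomial, with mean at most $\lambda':=Nb^2/(2\pi)$. Since $\lambda'\ge1$, its second moment is at most $2\lambda'^2$. Cauchy–Schwarz over cells and outcomes gives
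$$(\mathbb EZ)^2\le2\lambda'^2M\,\mathbb EX\le T^4G^2\,\frac{\mathbb EX}M .$$
Hence $\mathbb EX/M\ge\beta^2/(4T^4)=5\varepsilon$. Comparing with (6), we conclude that
$$\Pr(k>k_0)\ge\varepsilon.\tag{7}$$

**Step 5: each conflict costs energy.** Fix $Q$, one of the two partitions, and a product of $G$ of its boxes. The conflicts are the same throughout this product. Let $\{i,j\}$ be a conflict with common box $B$, and let $\pi$ exchange $i$ and $j$.

Equivariance gives $\psi_Q(\pi h)=\psi_{\pi Q}(h)$. Since $\pi Q\ne Q$, we have $\psi_Q(h)\psi_Q(\pi h)=0$. So, for every position of the other heads, $\psi_Q$ vanishes on at least half of the Gaussian measure of $B\times B$. Lemma 2 therefore applies in the variables $(s_i,s_j)$.

Disjoint conflicts involve disjoint sets of partial derivatives. Summing over a maximum family, and then over all products of boxes, gives
$$\int k_l(h,Q)\,\psi_Q^2\,d\gamma\le8b^2\int\|\nabla\psi_Q\|^2d\gamma\qquad(l=1,2).\tag{8}$$
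If $\eta(t)\le\varepsilon/8$, then (8), (7) and (1) yield
$$16b^2\,\mathcal E(t)\ge\mathbb E\big[k\,\psi_{q(h)}(h)^2\big]\ge k_0\big(\varepsilon-4\eta(t)\big)\ge\varepsilon k_0/2 .$$
Finally, $k_0=\varepsilon^2Mb/(2w)\ge cGb/\Delta$ and $b\le2C_1G^{-1/d}$. Thus $\mathcal E(t)\ge c'G^{1+1/d}/\Delta$, where $c'>0$ depends only on $\Delta_0$. Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 5

Here constants may depend on $d$. A tile has volume $1$. Put $\mathcal N_\sigma(D)=\int_D\Pr(h+\sigma z\notin D)\,dh$. We use the following facts for sets of finite volume (Ledoux, 1994; Miranda et al., 2007), in which the perimeter may be infinite:
$$\mathcal N_\sigma(D)\le\frac{\sigma\operatorname{Per}(D)}{\sqrt{2\pi}},\qquad \operatorname{Per}(D)=\lim_{\sigma\to0}\frac{\sqrt{2\pi}\,\mathcal N_\sigma(D)}\sigma.\tag{9}$$

**Upper bound.** Run joint discretization with $e=\mathbb Z^d$, coordinatewise rounding $\mathrm{nn}(s)=\lfloor s+1/2\rfloor$, $R=G^{-1/d}/10$ and $a=R/d$. Take the centers and distances in $\mathbb R^d/\mathbb Z^d$, and order centers by their representatives in $[0,1)^d$. For a covered head, round the unique lift of the chosen center that lies within distance $R$ of that head.

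The resulting map $q$ commutes with permutations and with integer translations, so $D=q^{-1}(0)$ is a block-symmetric tile. Since $3R<1/2$, the proofs of (2) and (3) apply unchanged.

For $h$ uniform on the torus, $h+t\sigma z$ is uniform and independent of $z$. A ball of radius $3R$ has volume at most $(6R)^d\le1/G$, and $\Pr(\operatorname{dist}(s_i,\Gamma)<a)\le2da$. Thus (3) gives $\mathbb EJ=O(G/a)$. By periodicity and (2),
$$\mathbb E_{\rm seed}\,\mathcal N_\sigma(D)\le2\sigma\sqrt{\mathbb EJ}=O\big(\sigma G^{1/2+1/(2d)}\big).$$
By (9) and Fatou's lemma, some seed gives the required perimeter.

**Lower bound.** The isoperimetric inequality handles bounded $G$. So let $G$ be large, and assume $\operatorname{Per}(D)<\infty$. Put
$$\sigma=\frac1{20\operatorname{Per}(D)},\qquad u(h)=\Pr(h+\sigma z\in D),\qquad \psi=(2u-1)_+ .$$
The function $\psi$ is invariant under permutations of the heads. The integer translates of $u$ sum to $1$, so no two distinct integer translates of $\psi$ are positive at the same point. By (9), the inequality used in (1), and Plancherel's theorem,
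$$\int_D\psi^2\ge1-4\mathcal N_\sigma(D)\ge0.9,\qquad \int\|\nabla\psi\|^2\le\frac2{\sigma^2}=800\operatorname{Per}(D)^2.\tag{10}$$

Take $\varepsilon=1/8$, $\delta$ from Lemma 3, and $\lambda=4\ln(1/\delta)$. Choose $b=\Theta(G^{-1/d})$ such that $1/b$ is an even integer and $N=\lceil\lambda/b^2\rceil$ satisfies $Nb^{-(d-2)}\le G/2$. Build the two partitions of Step 3 on the grid $b\mathbb Z^d$. Both are $\mathbb Z^d$-periodic.

Now call $\{i,j\}$ a conflict if the box of $s_j$ is the box of $s_i$ translated by a nonzero $\ell\in\mathbb Z^d$. Define $k$ and the matched heads as before. The involution $(s_i,s_j)\mapsto(s_j-\ell,\,s_i+\ell)$ preserves the product of the two boxes and its measure. It is a transposition followed by a nonzero integer translation, so $\psi$ vanishes on at least half of this product. As in (8),
$$\int k\,\psi^2\le16b^2\int\|\nabla\psi\|^2.\tag{11}$$

Let $h$ be uniform in $D$. Its heads are independent and uniform modulo $\mathbb Z^d$. Group them as in Step 2, using their last $d-2$ coordinates modulo $1$. This gives at least $G/(2N)$ groups.

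For each head in a group, take its four copies $s_i+\ell$, with $\ell\in\mathbb Z^d$, that lie in $[0,2)^2\times[0,1)^{d-2}$. Label each copy by $\ell$. The copies occupy an $n\times n$ array with $n=2/b$. Any $j$ cells include at least $j/4$ that are distinct modulo $1$, so they are all empty with conditional probability at most $\delta^j$. By Lemma 3 and Markov's inequality, at least half of the arrays are sound with probability at least $3/4$.

Copies of unmatched heads in a common box have equal labels, since otherwise those heads would form a further conflict. Suppose that a group with a sound array had at most $\varepsilon n/4$ matched heads. Deleting the cells of their copies would leave a core that contains at least three quarters of the cells and carries a single label. This core would contain some cell together with its translate by $(1,0)$. A head with a copy in the first cell has a copy with a different label in the second, which is a contradiction.

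With probability at least $3/4$, we therefore have
$$2k\ge\frac G{4N}\cdot\frac{\varepsilon n}4=\Omega(Gb).$$
By (10), $\int_Dk\psi^2=\Omega(Gb)$. Equations (10) and (11) then give $\operatorname{Per}(D)^2=\Omega(G/b)=\Omega(G^{1+1/d})$. ∎
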